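# Optimal Approximation for Concave Coverage Problems in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a nearly linear-time algorithm that attains the Poisson concavity ratio $\alpha_\varphi$ for concave coverage problems. On instances with $n$ items and $m$ edges, the algorithm of Fahrbach, Liaee and Zadimoghaddam [2026] reaches $\alpha_\varphi-\varepsilon$ in expectation in $\tilde O(mn/\varepsilon)$ time. We remove both the factor $n$ and the error $\varepsilon$. For every fixed reward $\varphi$, our algorithm always returns an $\alpha_\varphi$-approximation and takes $O(m\log^5 m)$ expected time. For $c$-multi-coverage the time is $O(m\log^3 m)$, independently of $c$. When an arbitrary reward is part of the input, we obtain $\alpha_\varphi-\varepsilon$ in $\tilde O(m\varepsilon^{-2/3})$ expected time. The main algorithm does not solve the linear programming relaxation. It runs local search on a short sequence of potentials and averages the certificates that these searches produce.

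## 1 Introduction

Selecting training data, electing a committee and placing sensors all ask for a few items that serve many demands with diminishing returns. Instances can be so large that only a small number of passes over the input is affordable. Greedy methods fit this budget, but the optimal approximation ratio has so far required much slower algorithms. We close this gap for the following problem.

**Definition 1.1 (Concave coverage).** An instance consists of a bipartite graph $G=(L,R,E)$ with $|L|=n$ and $|E|=m$, weights $w_j\ge0$ on $R$ that sum to $1$, and a budget $k$. The reward $\varphi:\mathbb Z_{\ge0}\to\mathbb R_{\ge0}$ is concave and nondecreasing, with $\varphi(0)=0$ and $\varphi(1)=1$. The task is to find $S\subseteq L$ with $|S|\le k$ that maximizes
$$C(S):=\sum_{j\in R}w_j\,\varphi(|S\cap N(j)|).$$
We call the maximum $\mathrm{OPT}$.

**Definition 1.2.** Let $\alpha_\varphi(r):=\mathbb E[\varphi(\mathrm{Pois}(r))]/\varphi(r)$. The *Poisson concavity ratio* is $\alpha_\varphi:=\inf_{r\in\mathbb Z_{\ge1}}\alpha_\varphi(r)$.

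For example, $c$-multi-coverage has $\varphi(x)=\min(x,c)$ and $\alpha_\varphi=1-c^ce^{-c}/c!$. This tends to $1$ as $c$ grows, while the worst-case ratio of greedy tends to $1-1/e$ [11, Theorem 6.1]. Two results describe what was known.

**Theorem 1.3 (Barman, Fawzi and Fermé [4]).** Concave coverage has a polynomial-time $\alpha_\varphi$-approximation. If $\varphi(x)=o(x)$, achieving any larger constant ratio is NP-hard.

**Theorem 1.4 (Fahrbach, Liaee and Zadimoghaddam [11, Theorem 4.1]).** A feasible random set with $\mathbb E[C(S)]\ge(\alpha_\varphi-\varepsilon)\mathrm{OPT}$ can be found in time $O((m+n\log n)\,n\sqrt{\log n}/\varepsilon)$.

**Table 1.** Algorithms for concave coverage. Here $\omega$ is the matrix multiplication exponent and $\Delta$ is the largest degree in $R$. The first three rows are as reported in [11]. Our times are expectations, and our ratios hold for every output.

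| Algorithm | Reward | Running time | Approximation |
|---|---|---|---|
| Greedy [16] | any | $O(mk)$ | $1-1/e$ |
| Barman et al. [4] | any | $\tilde O((n+\lvert R\rvert)^\omega\log(1/\varepsilon)+nm\Delta)$ | $\alpha_\varphi-\varepsilon$ |
| Fahrbach et al. [11] | any | $\tilde O(mn/\varepsilon)$ | $\alpha_\varphi-\varepsilon$ |
| **Theorem 4.1** | any fixed $\varphi$ | $O(m\log^5m)$ | $\alpha_\varphi$ |
| **Theorem 5.1** | $\min(x,c)$, any $c$ | $O(m\log^3m)$ | $\alpha_\varphi$ |
| **Theorem 5.3** | any | $\tilde O(m\varepsilon^{-2/3})$ | $\alpha_\varphi-\varepsilon$ |

### 1.1 Our contributions

- *The exact ratio in nearly linear time.* For any $\alpha\le\alpha_\varphi$ with $\alpha<1$, we find a set worth at least $\alpha$ times the LP optimum in $\tilde O(m/(1-\alpha)^2)$ expected time (Theorem 4.1). For a fixed sublinear reward, the choice $\alpha=\alpha_\varphi$ matches the hardness bound of Theorem 1.3.

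- *Certificates from local search.* Given a target coverage level $\lambda_j$ for each right node, logarithmically many local searches produce a set and one line per node. The lines certify a lower bound on the value of the set (Lemma 4.4). The targets need not be feasible.

- *Learning the targets.* We build a surrogate reward whose curvature is largest where the Poisson bound is nearly tight. Choosing targets with this surrogate makes the error of the averaged certificate decay geometrically (Lemma 4.5).

- *Uniform running times.* Piecewise linear rewards need only one choice of targets (Theorem 5.1). For arbitrary rewards we improve Theorem 1.4 by a factor $n\varepsilon^{-1/3}$, up to logarithms (Theorem 5.3).

The results are asymptotic. Our constants are large, and we report no experiments.

### 1.2 Related work

**Concave coverage.** Poisson ratios were established for multi-coverage in [5], for a class of voting rules in [10], and in general in [4]. These works round an LP solution. The closest work to ours is [11], which solves a smoothed version of that LP by accelerated gradient ascent.

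**Fast submodular maximization.** The ratio $1-1/e-\varepsilon$ is attainable with nearly linearly many queries [2, 15, 18]. Filmus and Ward [12] obtained optimal coverage ratios by local search on an auxiliary potential. Our measure of local optimality comes from Buchbinder and Feldman [6], who also work with copies of the ground set, as we do in Section 5. Our swap rule is a variant of the sampled rules in [6, 14, 19]. Ganz Rozenman et al. [14] use a time-varying potential to reach $(1-\varepsilon)(1-1/e)$ with $k\log(1/\varepsilon)$ expected swaps. Their process, and the backward-defined potentials of Freund [13], motivated our sequence of potentials.

**Utility design and certificates.** Chandan, Paccagnan and Marden [9] design optimal utilities for piecewise linear rewards. Paccagnan and Gairing [17] use potentials indexed by Poisson means in congestion games, and obtain the means from a convex program. We use the same indexing but learn the means along the way. The operator behind our potentials is the generator from Stein's method for the Poisson distribution [3]. Our outer loop combines the round-or-cut idea [8] with a Frank–Wolfe-type averaging step.

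## 2 Preliminaries

**Notation.** Logarithms are natural unless a base is shown, and $z_+:=\max(z,0)$. For a sequence $f$, define
$$\nabla f(s):=f(s+1)-f(s),\qquad \kappa_f(s):=\nabla f(s-1)-\nabla f(s),$$
$$\mathcal L_\lambda f(s):=\lambda\nabla f(s)-s\nabla f(s-1).$$
A term with coefficient zero is omitted. We call the numbers $\nabla f(s)$ the *slopes* of $f$. We count unit-cost real operations, including $\exp$, $\log$, evaluations of $\varphi$ and uniform random draws.

**Graphs.** We delete isolated nodes and assume $1\le k<n$, since the other cases are trivial. Thus $n,|R|\le m$. Also $\mathrm{OPT}\ge1/n$, because $\sum_iC(\{i\})\ge1$. Let $d_j:=|N(j)|$, and write $s_j:=|S\cap N(j)|$ when $S$ is clear.

**LP relaxation.** Interpolate $\varphi$ linearly between integers. The function $U(z):=\varphi(z)/z\le1$ is then nonincreasing. Let $\Delta_{n,k}:=\{\mathbf x\in[0,1]^n:\sum_ix_i=k\}$. For $\mathbf x\in\Delta_{n,k}$, put $y_j:=\sum_{i\in N(j)}x_i$ and $C(\mathbf x):=\sum_jw_j\varphi(y_j)$. A maximizer $\mathbf x^*$ satisfies $C(\mathbf x^*)\ge\mathrm{OPT}$.

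**Poisson smoothing.** Let $\varphi_j$ agree with $\varphi$ on $[0,d_j]$ and continue linearly with slope $b_j:=\nabla\varphi(d_j-1)$. It is concave and $\varphi_j\ge\varphi$. Set
$$\kappa_j:=\kappa_{\varphi_j},\qquad P_j(z):=\mathbb E[\varphi_j(\mathrm{Pois}(z))],\qquad Q_j:=-P_j''.$$

**Lemma 2.1.** The function $P_j$ is concave and nondecreasing, and $P_j,P_j'$ can be evaluated in $O(d_j)$ time. For $z\in[0,d_j]$ and $X\sim\mathrm{Pois}(z)$,
$$\alpha_\varphi\varphi(z)\le P_j(z)\le\varphi(z),\qquad \varphi(z)-P_j(z)\le zQ_j(z)=\mathbb E[X\kappa_j(X)].$$

The proof is in Appendix A.

## 3 Surrogate rewards and potentials

Fix $\alpha\in(0,1)$ with $\alpha\le\alpha_\varphi$, and set
$$\beta:=1-\alpha,\qquad M:=\lceil100m/\beta\rceil,\qquad \xi:=M^{-2},\qquad \nu:=M^{-5},$$
$$J:=\lceil7\log_2M\rceil,\qquad \theta:=\frac1{12\log_2M},\qquad \delta:=2^{-25}\theta\beta^2.$$
Since $M\ge200$, we have $3d_j+J+1\le M$ and $\theta\le1/90$.

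**The surrogate.** On $[1,d_j]$, define the *slack* $\sigma_j$ and the *surrogate reward* $\psi_j$ by
$$\sigma_j(z):=P_j(z)-\alpha\varphi(z)+\nu,\qquad 
\psi_j(z):=\alpha\varphi(z)+\frac{\sigma_j(z)}8\left(\frac{Mz}{\sigma_j(z)^2}\right)^{\theta}.$$
Lemma 2.1 and $\nu\le\beta$ give
$$\nu\le\sigma_j(z)\le2\beta\varphi(z)\le2zU(z).\tag{1}$$

**Lemma 3.1.** The surrogate $\psi_j$ is concave on $[1,d_j]$ and has the following properties.

- *Value.* $\alpha\varphi+\sigma_j/8\le\psi_j\le\alpha\varphi+\sigma_j/4$.
- *Slope.* Its one-sided derivatives at $z$ lie in $[0,2U(z)]$.
- *Curvature.* At noninteger points, $-\psi_j''\ge2^{-15}\theta\beta^2U^2/\sigma_j$.

*Proof sketch.* Where the slack is small, Lemma 2.1 forces $P_j$ to be curved. The slack is nonnegative at both neighboring integers, so it cannot be small and flat at once. The exponent $\theta$ turns its slope into curvature. Appendix B.1 has the full proof. ∎

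**The potentials.** Fix a target $\lambda\in[1,d_j]$ and let $K:=2d_j+J$. We define $f_j^{(J)},\dots,f_j^{(0)}$ on $\{0,\dots,K+1\}$. The last potential is a small perturbation of the reward:
$$f_j^{(J)}(s):=\varphi_j(s)+\xi\big[\mathcal L_\lambda\varphi_j(s)+\xi\lambda s\,\kappa_j(s)\big].\tag{2}$$
Each earlier potential solves
$$f_j^{(t)}-\mathcal L_\lambda f_j^{(t)}=f_j^{(t+1)}\ \text{ on }\{0,\dots,K\},\qquad \nabla f_j^{(t)}(K)=\tfrac12\nabla f_j^{(t+1)}(K).\tag{3}$$
After the boundary condition is substituted, (3) is a strictly diagonally dominant tridiagonal system. Its unique solution is found in $O(K)$ time.

**Lemma 3.2.** The potentials have the following properties.

- *Shape.* Each $f_j^{(t)}$ is concave, with slopes in $2^{t-J}(1-\xi)\cdot[b_j,1]$.
- *Origin.* $f_j^{(0)}(0)=\lambda\big(\xi+\sum_{t<J}\nabla f_j^{(t)}(0)\big)$.
- *Value.* $f_j^{(0)}(0)\ge\alpha\varphi(\lambda)+\sigma_j(\lambda)/2$.

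*Proof sketch.* Each step of (3) halves the bounds on the slopes and nearly preserves the $\mathrm{Pois}(\lambda)$ mean. So $f_j^{(0)}$ is almost constant, with value close to $P_j(\lambda)$. The perturbation in (2) pays for the errors. Appendix B.2 has the full proof. ∎

## 4 Algorithm

The algorithm keeps a line $\bar\ell_j$ for each right node. The best set found so far is always worth at least $\sum_jw_j\bar\ell_j(y_j)-M^{-7}$, for every $\mathbf x\in\Delta_{n,k}$. It therefore suffices to raise each line slightly above $\alpha\varphi$. Each round targets the point where the line falls furthest below $\psi_j$. The subroutine `Certify` is defined in Section 4.2.

**Algorithm 1** (`CertifyAndAverage`).

1. Let $(S,(\bar\ell_j)_j)\gets$ `Certify`$(1,\dots,1)$.
2. Repeat $T:=\lceil7\delta^{-1}\log M\rceil$ times:
   - For each $j$, use bisection to find $\lambda_j\in[1,d_j]$ within $\nu/64$ of the maximizer of $\psi_j-\bar\ell_j$.
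   - Let $(S',(\ell_j)_j)\gets$ `Certify`$(\boldsymbol\lambda)$.
   - For each $j$, set $\bar\ell_j\gets(1-\delta)\bar\ell_j+\delta\ell_j$.
   - If $C(S')>C(S)$, set $S\gets S'$.
3. Return $S$.

**Theorem 4.1.** For every reward $\varphi$ and every $\alpha\in(0,1)$ with $\alpha\le\alpha_\varphi$, the output of Algorithm 1 satisfies $|S|=k$ and
$$C(S)\ge\alpha\,C(\mathbf x^*)\ge\alpha\cdot\mathrm{OPT}.$$
The expected running time is
$$O\!\left(\frac{m}{(1-\alpha)^2}\log^5\frac{m}{1-\alpha}\right),$$
with an absolute implied constant.

A fixed nonlinear reward has $\alpha_\varphi<1$, so $\alpha=\alpha_\varphi$ gives time $O(m\log^5m)$. For the linear reward, the $k$ best singletons form an optimal solution.

### 4.1 Local search

Let each $f_j$ be concave on $\{0,\dots,d_j+1\}$ with slopes in $[0,1]$, and put $\Phi(S):=\sum_jw_jf_j(s_j)$. Given a $k$-set $S$, define the *scores*
$$v_i:=\sum_{j\in N(i)}w_j\nabla f_j(s_j)\quad(i\notin S),\qquad v_i:=\sum_{j\in N(i)}w_j\nabla f_j(s_j-1)\quad(i\in S).$$
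For $i\notin S$, $i'\in S$ and $\mathbf x\in\Delta_{n,k}$, collecting terms by right node gives
$$\Phi(S-i'+i)-\Phi(S)=v_i-v_{i'}+\sum_{j\in N(i)\cap N(i')}w_j\kappa_{f_j}(s_j),\tag{4}$$
$$\langle\mathbf v,\mathbf x-\mathbf 1_S\rangle=\sum_jw_j\Big[\mathcal L_{y_j}f_j(s_j)+\kappa_{f_j}(s_j)\sum_{i\in S\cap N(j)}x_i\Big].\tag{5}$$
The *gap* is $\Gamma(S):=\max_{\mathbf x\in\Delta_{n,k}}\langle\mathbf v,\mathbf x-\mathbf 1_S\rangle$. Selecting the $k$ largest scores computes it in $O(m)$ time. Our search stops once the progress it has made covers the gap.

**Algorithm 2** (`LocalSearch`$((f_j)_j,S,\tau)$). Set $Z\gets\tau$ and $k'\gets\min(k,n-k)$, and repeat:

1. Draw $r$ uniformly from $\{1,\dots,k'\}$. If $r=1$, compute $\Gamma(S)$, and return $S$ if $\Gamma(S)\le Z$.
2. Draw $\lceil(n-k)/r\rceil$ nodes from $L\setminus S$ and $\lceil k/r\rceil$ nodes from $S$, uniformly and independently.
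3. Let $i$ have the largest score in the first sample and $i'$ the smallest in the second. If $v_i>v_{i'}$, add $v_i-v_{i'}$ to $Z$ and set $S\gets S-i'+i$.

**Lemma 4.2.** For $\tau\in(0,1)$, Algorithm 2 takes $O(m\log n\log(n/\tau))$ expected time. Started at $S$, it returns a $k$-set $S'$, with counts $s'_j$, such that
$$\Phi(S')-\sum_jw_j\mathcal L_{y_j}f_j(s'_j)\ge\Phi(S)-\tau\qquad\text{for all }\mathbf x\in\Delta_{n,k}.$$

*Proof sketch.* An iteration costs $O(m\log n/k')$ in expectation. While the gap exceeds $Z$, it raises $\log Z$ by $\Omega(1/k')$ in expectation. Appendix C.1 has the full proof. ∎

One final swap uses the last term of (4). This extra gain is what removes the error $\varepsilon$.

**Lemma 4.3.** There is an $O(m)$-time procedure `Polish` that maps a $k$-set $S$ to a $k$-set $S'$ with
$$C(S')\ge C(S)+\xi\sum_jw_j\big[\mathcal L_{y_j}\varphi_j(s_j)+\xi y_js_j\kappa_j(s_j)\big]\qquad\text{for all }\mathbf x\in\Delta_{n,k}.$$

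The procedure and its analysis are in Appendix C.2.

### 4.2 Certificates

Call a line $\ell(z)=a+uz$ *admissible for $j$ at $\lambda$* if
$$a\ge0,\qquad \alpha b_j\le u\le U(\lambda),\qquad \ell(\lambda)\ge\alpha\varphi(\lambda)+\sigma_j(\lambda)/2.$$

**Algorithm 3** (`Certify`$(\boldsymbol\lambda)$, where $\lambda_j\in[1,d_j]$).

1. Build the potentials $f_j^{(t)}$ with target $\lambda_j$. Let $S_0$ be any $k$-set.
2. For $t=0,\dots,J-1$, let $S_{t+1}\gets$ `LocalSearch`$((f_j^{(t)})_j,S_t,M^{-8})$.
3. With $s_j^t:=|S_t\cap N(j)|$, set
$$\hat u_j:=\sum_{t<J}\nabla f_j^{(t)}(s_j^{t+1})+\xi\big[\nabla\varphi_j(s_j^J)+\xi s_j^J\kappa_j(s_j^J)\big],\qquad a_j:=f_j^{(0)}(0)-\lambda_j\hat u_j.$$
4. Return $S:=$ `Polish`$(S_J)$ and the lines $\ell_j(z):=a_j+\min(\hat u_j,U(\lambda_j))\,z$.

**Lemma 4.4.** `Certify` takes $O(m\log^3M)$ expected time. Each $\ell_j$ is admissible for $j$ at $\lambda_j$, and
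$$C(S)\ge\sum_jw_j\ell_j(y_j)-M^{-7}\qquad\text{for all }\mathbf x\in\Delta_{n,k}.\tag{6}$$

*Proof.* Building the potentials costs $O(\sum_jJ(d_j+J))=O(m\log^2M)$. Each of the $J$ searches costs $O(m\log^2M)$ in expectation.

Let $\Phi^{(t)}(S):=\sum_jw_jf_j^{(t)}(s_j)$. Note that $\mathcal L_y=\mathcal L_\lambda+(y-\lambda)\nabla$. Hence (3) and Lemma 4.2 give
$$\Phi^{(t+1)}(S_{t+1})\ge\Phi^{(t)}(S_t)-M^{-8}+\sum_jw_j(y_j-\lambda_j)\nabla f_j^{(t)}(s_j^{t+1}).$$
Likewise, (2) and Lemma 4.3 give
$$C(S)\ge\Phi^{(J)}(S_J)+\xi\sum_jw_j(y_j-\lambda_j)\big[\nabla\varphi_j(s_j^J)+\xi s_j^J\kappa_j(s_j^J)\big].$$
Add these inequalities, and use $f_j^{(0)}(s_j^0)\ge f_j^{(0)}(0)$ and $J\le M$. The result is $C(S)\ge\sum_jw_j(a_j+\hat u_jy_j)-M^{-7}$. This implies (6), since $y_j\ge0$.

It remains to check admissibility. The bracket in step 3 is a convex combination of slopes of $\varphi_j$, so it lies in $[b_j,1]$. By concavity, $\hat u_j\le\xi+\sum_{t<J}\nabla f_j^{(t)}(0)$, and Lemma 3.2 gives $a_j\ge0$. The same lemma gives $\hat u_j\ge(1-2^{-J})b_j\ge\alpha b_j$. Since also $U(\lambda_j)\ge b_j$, the slope condition holds.

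If $\hat u_j\le U(\lambda_j)$, then $\ell_j(\lambda_j)=f_j^{(0)}(0)$, and Lemma 3.2 gives the last condition. Otherwise $\ell_j(\lambda_j)\ge\varphi(\lambda_j)$, and (1) gives it. ∎

### 4.3 Learning the targets

Define the *violation* of a line $\ell$ as $V_j(\ell):=\max_{z\in[1,d_j]}(\psi_j(z)-\ell(z))$.

**Lemma 4.5 (Convergence rate).** Let $\bar\ell$ be a line with slope in $[0,1]$. Let $\lambda\in[1,d_j]$ be within $\nu/64$ of the maximizer of $\psi_j-\bar\ell$, and let $\ell$ be admissible for $j$ at $\lambda$. Then
$$V_j\big((1-\delta)\bar\ell+\delta\ell\big)\le(1-\delta)V_j(\bar\ell).$$

*Proof sketch.* The new line lies above $\psi_j$ on an interval of radius $\Theta(\sigma_j/U)$ around the old maximizer. The curvature of $\psi_j$ keeps the new maximizer in that interval. Appendix C.3 has the full proof. ∎

### 4.4 Analysis: Combining the pieces

*Proof of Theorem 4.1.*

**Approximation ratio.** Every $\bar\ell_j$ is a convex combination of admissible lines. So its intercept is nonnegative and its slope lies in $[0,1]$. Since $\psi_j\le\varphi\le n$ on $[1,d_j]$, the initial violation is at most $M$. By Lemma 4.5, the final violation is at most $M(1-\delta)^T\le M^{-6}\le\nu/16$.

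Lemma 3.1 and (1) now give $\bar\ell_j\ge\alpha\varphi+\nu/16$ on $[1,d_j]$. Since $\bar\ell_j(0)\ge0$ and $\varphi$ is linear on $[0,1]$,
$$\bar\ell_j\ge\Big(\alpha+\frac{\nu}{16n}\Big)\varphi\qquad\text{on }[0,d_j].\tag{7}$$
The averaging coefficients are the same for all $j$. Average (6) at $\mathbf x^*$ with these coefficients. The best set $S$ then satisfies
$$C(S)\ge\alpha\,C(\mathbf x^*)+\frac{\nu}{16n}C(\mathbf x^*)-M^{-7}\ge\alpha\,C(\mathbf x^*),\tag{8}$$
because $C(\mathbf x^*)\ge1/n$ and $16n^2\le M^2$.

**Running time.** The bisection for node $j$ evaluates a one-sided derivative of $\psi_j$ at $O(\log M)$ points, each in $O(d_j)$ time. A round therefore takes $O(m\log^3M)$ expected time by Lemma 4.4. There are $T=O(\beta^{-2}\log^2M)$ rounds. ∎

## 5 Uniform running times

We now let the reward vary with the input, so that $\alpha_\varphi$ may be close to $1$. For the piecewise linear rewards of [11, Theorem 5.2], suitable targets are known in advance.

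**Theorem 5.1.** Let $\varphi(x)=bx+(1-b)\min(x,c)$, where $b\in[0,1)$ and $c\in\mathbb Z_{\ge1}$. A $k$-set with $C(S)\ge\alpha_\varphi C(\mathbf x^*)$ can be found in $O\big(m\log^3\frac{m}{1-b}\big)$ expected time, independently of $c$.

*Proof.* If $c\ge n$, the objective is linear. Otherwise take $\alpha=\alpha_\varphi$, which equals $1-(1-b)c^ce^{-c}/c!$ by [11, Theorem 5.2]. Stirling's bound gives $\beta\ge(1-b)/(e\sqrt n)$.

Call `Certify` once, with $\lambda_j=\min(c,d_j)$. If $d_j>c$, then $b_j=b$. Admissibility thus gives $\ell_j\ge\alpha\varphi+\nu/2$ on $[\lambda_j,d_j]$. Since $\ell_j(0)\ge0$ and $\varphi$ is linear on $[0,\lambda_j]$, each $\ell_j$ satisfies (7). Inequality (8) follows. ∎

For other rewards with $\alpha_\varphi$ near $1$, a single potential suffices if we allow an error.

**Lemma 5.2.** Given $\varepsilon\in(0,1/2]$ and $\gamma\in[\varepsilon,1]$ with $1-\alpha_\varphi\le\gamma$, a $k$-set with $C(S)\ge(\alpha_\varphi-\varepsilon)\mathrm{OPT}$ can be found in $O(m(\gamma/\varepsilon)\log^3(m/\varepsilon))$ expected time.

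**Theorem 5.3.** For every reward $\varphi$ and every $\varepsilon\in(0,1/2]$, a $k$-set with $C(S)\ge(\alpha_\varphi-\varepsilon)\mathrm{OPT}$ can be found in $O(m\varepsilon^{-2/3}\log^5(m/\varepsilon))$ expected time. The implied constant is absolute, and $\alpha_\varphi$ need not be supplied.

*Proof sketch.* For Lemma 5.2, split each left node into $O(\gamma/\varepsilon)$ copies, run local search on a binomially smoothed reward, and round. For Theorem 5.3, use that lemma when $1-\alpha_\varphi\le\varepsilon^{1/3}$ and Theorem 4.1 otherwise. Appendix D has both proofs in full. ∎

Theorem 5.3 also yields a guarantee in the format of Theorem 1.4. Stop a run at twice its expected time bound, and allow $\lceil\log_2(1/\varepsilon)\rceil$ attempts. The worst-case time is then $\tilde O(m\varepsilon^{-2/3})$, and the expected ratio is at least $\alpha_\varphi-2\varepsilon$.

## References

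1. A. Ageev and M. Sviridenko. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.*, 2004.
2. A. Badanidiyuru and J. Vondrák. Fast algorithms for maximizing submodular functions. *SODA*, 2014.
3. A. D. Barbour. Stein's method and Poisson process convergence. *J. Appl. Probab.*, 1988.
4. S. Barman, O. Fawzi and P. Fermé. Tight approximation guarantees for concave coverage problems. *STACS*, 2021. arXiv:2010.00970.
5. S. Barman, O. Fawzi, S. Ghoshal and E. Gürpınar. Tight approximation bounds for maximum multi-coverage. *Math. Program.*, 2022.
6. N. Buchbinder and M. Feldman. Deterministic algorithm and faster algorithm for submodular maximization subject to a matroid constraint. *FOCS*, 2024. arXiv:2408.03583.
7. G. Călinescu, C. Chekuri, M. Pál and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.
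8. R. Carr, L. Fleischer, V. Leung and C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. *SODA*, 2000.
9. R. Chandan, D. Paccagnan and J. Marden. Tractable mechanisms for computing near-optimal utility functions. arXiv:2102.04542, 2021.
10. S. Dudycz, P. Manurangsi, J. Marcinkowski and K. Sornat. Tight approximation for proportional approval voting. *IJCAI*, 2020.
11. M. Fahrbach, M. Liaee and M. Zadimoghaddam. Accelerated relax-and-round for concave coverage problems. arXiv:2605.06900, 2026.
12. Y. Filmus and J. Ward. The power of local search: Maximum coverage over a matroid. *STACS*, 2012.
13. Y. Freund. Boosting a weak learning algorithm by majority. *Inf. Comput.*, 1995.
14. A. Ganz Rozenman, A. Kulik, R. Schwartz and M. Singh. A Poisson process for submodular maximization. arXiv:2605.03071, 2026.
15. B. Mirzasoleiman, A. Badanidiyuru, A. Karbasi, J. Vondrák and A. Krause. Lazier than lazy greedy. *AAAI*, 2015.
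16. G. Nemhauser, L. Wolsey and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Program.*, 1978.
17. D. Paccagnan and M. Gairing. In congestion games, taxes achieve optimal approximation. *EC*, 2021. arXiv:2105.07480.
18. T. Terao. Nearly-linear query algorithm for submodular maximization subject to a matroid constraint. arXiv:2611.05021, 2026.
19. M. Tukan, L. Mualem and M. Feldman. Practical 0.385-approximation for submodular maximization subject to a cardinality constraint. arXiv:2405.13994, 2024.

## A Analysis for Section 2

*Proof of Lemma 2.1.* Differentiating the Poisson series gives $P_j'(z)=\mathbb E[\nabla\varphi_j(X)]\ge0$ and $Q_j(z)=\mathbb E[\kappa_j(X+1)]\ge0$. The identity $z\,\mathbb E[g(X+1)]=\mathbb E[Xg(X)]$ gives $zQ_j(z)=\mathbb E[X\kappa_j(X)]$. The sequence $\varphi_j$ differs from an affine function at fewer than $d_j$ integers, which gives the evaluation time.

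Jensen's inequality gives $P_j\le\varphi$ on $[0,d_j]$. The bound $P_j\ge\alpha_\varphi\varphi$ holds at integers because $\varphi_j\ge\varphi$. It extends to the points in between because $P_j$ is concave.

For integers $r\ge1$, define
$$g_r(z):=\mathbb E(X-r)_+-(z-r)_+=\mathbb E(r-X)_+-(r-z)_+\ge0.$$
Every normalized concave reward $f$ satisfies $f(z)=z-\sum_{r\ge1}\kappa_f(r)(z-r)_+$. Hence
$$f(z)-\mathbb E[f(X)]=\sum_{r\ge1}\kappa_f(r)g_r(z).\tag{9}$$
The Poisson identity above also gives
$$\mathbb E[(X-z)\mathbf 1_{X\ge r}]=\mathbb E[(z-X)\mathbf 1_{X<r}]=r\Pr(X=r).$$
The first expectation is at least $g_r(z)$ when $z\le r$, and the second is at least $g_r(z)$ when $z\ge r$. So $g_r(z)\le r\Pr(X=r)$, with equality at $z=r$. Substituting into (9) with $f=\varphi_j$ finishes the proof. ∎

## B Analysis for Section 3

We fix a right node $j$ and drop its index from $d,b,P,Q,\sigma,\psi$ and $f^{(t)}$.

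### B.1 Proof of Lemma 3.1

Write $\rho:=\psi-\alpha\varphi$ and $\mu:=1-2\theta\ge0.97$. Then $\rho$ is a constant multiple of $\sigma^\mu z^\theta$.

**Value.** By (1), $1\le M/(4z)\le Mz/\sigma^2\le M^{12}$. Since $M^{12\theta}=2$, we get $\rho/\sigma\in[1/8,1/4]$.

**Slope.** For one-sided derivatives,
$$\psi'=\Big(1-\frac{\mu\rho}{\sigma}\Big)\alpha\varphi'+\frac{\mu\rho}{\sigma}P'+\frac{\theta\rho}{z}.$$
Both $\varphi$ and $P$ are concave, nondecreasing and zero at the origin, and $P\le\varphi$. So $\varphi',P'\in[0,U]$. The last term lies in $[0,U]$ by (1). Hence $\psi'\in[0,2U]$. The formula also shows that $\psi'$ can only jump downward at integers. Concavity will therefore follow from the curvature bound.

**Curvature.** Let $z\in(r,r+1)\subseteq[1,d]$, where $r$ is an integer. Put $p:=\sigma'/\sigma$ and $q:=1/z$. Since $\sigma''=-Q$ on this interval, differentiating $\log\rho$ twice gives
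$$-\frac{\rho''}{\rho}=\frac{\mu Q}{\sigma}+\theta\big[2\mu p^2-2\mu pq+(1-\theta)q^2\big]\ge\frac\theta3\Big(\frac Q\sigma+p^2+q^2\Big).$$
Here we used $1-\theta\ge\mu$ and $2p^2-2pq+q^2\ge0.38(p^2+q^2)$. As $\psi''=\rho''$ and $\rho\ge\sigma/8$,
$$-\psi''\ge\frac{\theta}{24\sigma}\Big(\sigma Q+(\sigma')^2+\frac{\sigma^2}{z^2}\Big).\tag{10}$$
Lemma 2.1 gives $\beta\varphi=(P-\alpha\varphi)+(\varphi-P)\le\sigma+zQ$. Thus, everywhere on $[1,d]$,
$$Q+\sigma/z\ge\beta U.\tag{11}$$

Let $W:=\beta U(z)$ and $A:=\sigma(z)+|\sigma'(z)|$. On $[r,r+1]$ the slack is concave, so it is at most $A$. On the same interval $U\ge U(z)/2$, since $r\ge1$. By (11), $Q\ge W/2-A$ there. The slack is nonnegative at both endpoints, so
$$A\ge\sigma(r+\tfrac12)\ge\tfrac18(W/2-A).$$
Hence $A\ge W/18$.

If $|\sigma'(z)|\ge W/36$ or $\sigma(z)/z\ge W/2$, the parenthesis in (10) is at least $W^2/1296$. Otherwise $\sigma(z)\ge W/36$, and $Q(z)\ge W/2$ by (11), so the same bound holds. The claim follows from $24\cdot1296\le2^{15}$. ∎

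### B.2 Proof of Lemma 3.2

**Shape.** Let $A(s):=\xi\lambda(1-\xi s)$ and $B(s):=\xi s(1-\xi\lambda)$. These affine functions lie in $[0,1/M]$ on $\{0,\dots,K+1\}$. Definition (2) reads
$$f^{(J)}(s)=\varphi_j(s)+A(s)\nabla\varphi_j(s)-B(s)\nabla\varphi_j(s-1).$$
Taking differences,
$$\nabla f^{(J)}(s)=(1-A(s)-B(s+1))\nabla\varphi_j(s)+A(s+1)\nabla\varphi_j(s+1)+B(s)\nabla\varphi_j(s-1),$$
$$\kappa_{f^{(J)}}(s)=(1-A(s-1)-B(s+1))\kappa_j(s)+A(s+1)\kappa_j(s+1)+B(s-1)\kappa_j(s-1).$$
All coefficients are nonnegative, and those in the first line sum to $1-\xi$. This proves the claim for $t=J$.

For the inductive step, write $f=f^{(t)}$ and $g=f^{(t+1)}$. Differencing (3) gives
$$(2+\lambda+s)\nabla f(s)-\lambda\nabla f(s+1)-s\nabla f(s-1)=\nabla g(s)\qquad(0\le s<K).$$
At a minimizer $s$ of $\nabla f$ on $\{0,\dots,K\}$, this equation or the boundary condition gives $2\nabla f(s)\ge\nabla g(s)$. At a maximizer the reverse inequality holds. So all slopes of $f$ lie in $[\nabla g(K)/2,\nabla g(0)/2]$. In particular $\nabla f(K)$ is the smallest slope, and $\kappa_f(K)\ge0$.

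Differencing again gives
$$(2+\lambda+s)\kappa_f(s)-\lambda\kappa_f(s+1)-(s-1)\kappa_f(s-1)=\kappa_g(s)\qquad(1\le s<K).$$
If the minimum of $\kappa_f$ on $\{1,\dots,K\}$ occurs at some $s<K$, then $3\kappa_f(s)\ge\kappa_g(s)\ge0$. Hence $f$ is concave.

**Origin.** At $s=0$, equation (3) says $f^{(t)}(0)=f^{(t+1)}(0)+\lambda\nabla f^{(t)}(0)$. Sum over $t$ and use $f^{(J)}(0)=\xi\lambda$.

**Value.** Let $X\sim\mathrm{Pois}(\lambda)$ and $\pi_s:=\Pr(X=s)$. Since $s\pi_s=\lambda\pi_{s-1}$, telescoping gives
$$\sum_{s=0}^K\pi_s\mathcal L_\lambda f^{(t)}(s)=\lambda\pi_K\nabla f^{(t)}(K)\ge0.$$
The first two parts show that $0\le f^{(0)}(s)\le f^{(0)}(0)+K2^{-J}$ for $s\le K$. Together with (3), these facts give
$$f^{(0)}(0)+K2^{-J}\ge\sum_{s=0}^K\pi_sf^{(0)}(s)\ge\sum_{s=0}^K\pi_sf^{(J)}(s).$$

Extend $f^{(J)}$ to all $s\ge0$ by (2). For $s>K$ we have $\lambda\le s$ and $\xi\lambda\le1$, so the bracket in (2) is nonpositive and $f^{(J)}(s)\le s$. Markov's inequality applied to $2^X$ gives
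$$\sum_{s>K}\pi_sf^{(J)}(s)\le\lambda\Pr(X\ge K)\le de^d2^{-K}\le d2^{-J}.$$
Hence $f^{(0)}(0)\ge\mathbb E[f^{(J)}(X)]-(3d+J)2^{-J}$. The error term is at most $M^{-6}\le\nu/2$.

Finally, $\mathbb E[\mathcal L_\lambda\varphi_j(X)]=0$. Using Lemma 2.1 and $\lambda\ge1$, with all functions evaluated at $\lambda$,
$$\mathbb E[f^{(J)}(X)]=P+\xi^2\lambda^2Q\ge P+\xi^2(\varphi-P)=\alpha\varphi+(1-\xi^2)(P-\alpha\varphi)+\xi^2\beta\varphi.$$
Since $\xi^2\beta\varphi\ge\nu$, we conclude that $f^{(0)}(0)\ge\alpha\varphi+(P-\alpha\varphi+\nu)/2=\alpha\varphi+\sigma/2$. ∎

## C Analysis for Section 4

### C.1 Proof of Lemma 4.2

**Guarantee.** By (4), $Z$ never exceeds $\tau$ plus the increase in $\Phi$ so far. So the output satisfies $\Gamma(S')\le\Phi(S')-\Phi(S)+\tau$. By (5) and concavity, $\Gamma(S')\ge\sum_jw_j\mathcal L_{y_j}f_j(s'_j)$. This proves the inequality. We also have $Z\le\tau+n$ at all times.

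**Number of iterations.** Take the $r$-th largest score outside the current set and subtract the $r$-th smallest score inside it. Let $D_r$ be the positive part of this difference. Then $\Gamma=\sum_{r=1}^{k'}D_r$.

Call an iteration *bad* if it starts with $\Gamma>Z$. A bad iteration does not return. Given $r$, the first sample contains one of the $r$ highest-scoring outside nodes with probability at least $1-1/e$. Independently, the same bound holds for the $r$ lowest-scoring inside nodes. If both events occur, $Z$ grows by at least $D_r$. So the conditional expected increase of $\log Z$ is at least
$$\frac{(1-1/e)^2}{k'}\sum_{r=1}^{k'}\log\Big(1+\frac{D_r}Z\Big)\ge\frac{(1-1/e)^2}{k'}\log\Big(1+\frac\Gamma Z\Big)\ge\frac1{4k'}.$$
The quantity $\log Z$ never decreases, and it rises by at most $\log(1+n/\tau)$ in total. Hence there are at most $4k'\log(1+n/\tau)$ bad iterations in expectation. Every other iteration returns with conditional probability $1/k'$, so there are at most $k'$ of those in expectation.

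**Cost of an iteration.** Store the counts $s_j$, and keep $S$ and $L\setminus S$ in arrays. Scoring or swapping a node $i$ costs $O(\deg(i))$. Given the past and $r$, the expected total degree of the sampled nodes is at most $2m/r$. Computing the gap costs $O(m)$ and happens only when $r=1$. The conditional expected cost of an iteration is thus $O(m\log n/k')$. Multiplying by the expected number of iterations gives the bound. ∎

### C.2 Proof of Lemma 4.3

**The procedure.** Compute the scores for $f_j=\varphi_j$, so that $\Phi=C$. Consider the following moves, each with an estimated gain.

- Do nothing. The estimate is $0$.
- Swap the highest-scoring $i\notin S$ with the lowest-scoring $i'\in S$. The estimate is $v_i-v_{i'}$.
- For each $j$ with neighbors both inside and outside $S$, make the same choice of $i,i'$ within $N(j)$. The estimate is $v_i-v_{i'}+w_j\kappa_j(s_j)$.

`Polish` performs the move with the largest estimate $\eta\ge0$. This takes $O(m)$ time, and $C(S')\ge C(S)+\eta$ by (4).

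**Analysis.** The claimed inequality is affine in $\mathbf x$, so we may assume $\mathbf x=\mathbf 1_O$ for a $k$-set $O$. Let $W$ be the largest value of $w_j\kappa_j(s_j)$ among nodes with $s_jy_j>0$, attained at $j_0$. Set $W=0$ if there is no such node. We claim that
$$\sum_jw_j\mathcal L_{y_j}\varphi_j(s_j)+W\le k\eta.\tag{12}$$

Any bijection between $O\setminus S$ and $S\setminus O$ writes $\langle\mathbf v,\mathbf 1_O-\mathbf 1_S\rangle$ as a sum of at most $k$ differences $v_i-v_{i'}$. Each is at most $\eta$. If $W=0$ or $N(j_0)$ meets $S\cap O$, then (12) follows from (5). Otherwise $N(j_0)$ contains some $i\in O\setminus S$ and some $i'\in S\setminus O$. Choose a bijection that pairs them. Their difference is at most $\eta-W$, so (5) again gives (12).

Since $\sum_jy_js_j\le km\le1/\xi$, we have $\xi\sum_jw_jy_js_j\kappa_j(s_j)\le W$. The sum in the lemma is therefore at most $k\eta\le\eta/\xi$, as required. ∎

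### C.3 Proof of Lemma 4.5

Drop the index $j$. Let $z^*$ maximize $\psi-\bar\ell$, and put
$$\sigma_*:=\sigma(z^*),\qquad U_*:=U(z^*),\qquad h:=\frac{\sigma_*}{64U_*},\qquad I:=[z^*-h,z^*+h]\cap[1,d].$$
By (1), $\nu/64\le h\le z^*/32$. In particular $\lambda\in I$. Since $U$ is nonincreasing and $zU(z)$ is nondecreasing, $U\in[U_*/2,2U_*]$ on $I$. Since $|\sigma'|=|P'-\alpha\varphi'|\le U$, also $\sigma\in[\sigma_*/2,2\sigma_*]$ on $I$.

**The new line dominates on $I$.** Admissibility and Lemma 3.1 give $\ell(\lambda)-\psi(\lambda)\ge\sigma(\lambda)/4\ge\sigma_*/8$. On $I$, the slopes of $\ell$ and $\psi$ both lie in $[0,4U_*]$. So $\ell-\psi$ varies by at most $4U_*\cdot2h=\sigma_*/8$ there. Hence $\ell\ge\psi$ on $I$.

**The new maximizer lies in $I$.** Let $\bar\ell^+:=(1-\delta)\bar\ell+\delta\ell$. Denote the slopes of $\ell,\bar\ell,\bar\ell^+$ by $u,\bar u,\bar u^+$. We have $0\le u\le U(\lambda)\le2U_*$. If $z^*=1$, then $\bar u\le1=U_*$. Otherwise $\bar u\le\psi'_-(z^*)\le2U_*$. In both cases,
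$$|\bar u^+-\bar u|\le2\delta U_*.$$
By Lemma 3.1, $-\psi''\ge2^{-18}\theta\beta^2U_*^2/\sigma_*$ at the noninteger points of $I$. Across a subinterval of length $h$, the derivative $\psi'$ therefore drops by at least $2^{-24}\theta\beta^2U_*=2\delta U_*$.

If $z^*+h<d$, then $\psi'_+(z^*)\le\bar u$, and so $\psi'_+(z^*+h)\le\bar u^+$. Thus $\psi-\bar\ell^+$ is nonincreasing to the right of $I$. Symmetrically, it is nondecreasing to the left of $I$. Its maximum is attained in $I$, where
$$\psi-\bar\ell^+=(1-\delta)(\psi-\bar\ell)+\delta(\psi-\ell)\le(1-\delta)V(\bar\ell).$$
This proves the lemma. ∎

## D Analysis for Section 5

### D.1 Curvature under binomial smoothing

**Lemma D.1.** If $1-\alpha_\varphi\le\gamma$ and $B\sim\mathrm{Bin}(s,p)$ with $0<p\le1/2$, then $\mathbb E[B\kappa_\varphi(B)]\le18\gamma\,\mathbb E[\varphi(B)]$.

*Proof.* By (9), $\sum_r\kappa_\varphi(r)\mathbb E[g_r(B)]\le\gamma\,\mathbb E[\varphi(B)]$. Writing $\pi_r:=\Pr(B=r)$, it suffices to show that $\mathbb E[g_r(B)]\ge r\pi_r/18$ for $1\le r\le s$.

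The function $g_r$ is a difference of two functions with slopes in $[0,1]$, so it is $1$-Lipschitz. Stirling's bound gives $g_r(r)=r\cdot r^re^{-r}/r!\ge\sqrt r/e$.

Let $0\le i<r$. If $r\ge sp$, then
$$\frac{\pi_{r-i-1}}{\pi_{r-i}}=\frac{(r-i)(1-p)}{(s-r+i+1)p}\ge\frac{r-i}{r+i+1}.$$
If $r<sp$, then $s>2r$ and
$$\frac{\pi_{r+i+1}}{\pi_{r+i}}=\frac{(s-r-i)p}{(r+i+1)(1-p)}\ge\frac{r-i}{r+i+1}.$$
The last fraction lies in $[0,1]$ and is at least $1-(2i+1)/r$. So on one side of $r$, the point at distance $i\le\sqrt r/e$ has probability at least $(1-i^2/r)\pi_r\ge(1-e^{-2})\pi_r$. Therefore
$$\mathbb E[g_r(B)]\ge(1-e^{-2})\pi_r\sum_{i\ge0}\Big(\frac{\sqrt r}e-i\Big)_+\ge\frac{1-e^{-2}}{2e^2}\,r\pi_r\ge\frac{r\pi_r}{18}.$$
This proves the lemma. ∎

### D.2 Proof of Lemma 5.2

**Setup.** Let $q:=\lceil72\gamma/\varepsilon\rceil$ and $p:=1/q$. Replace each left node by $q$ copies and the budget by $qk$. Give every right node the potential $f(s):=\mathbb E[\varphi(B_s)]$, where $B_s\sim\mathrm{Bin}(s,p)$.

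The sequence $f(s)/s!$ is the convolution of $\varphi(r)p^r/r!$ and $(1-p)^r/r!$. One fast Fourier convolution computes it for $s\le q\Delta+1$ in $O(q\Delta\log(q\Delta))$ time.

Conditioning on one trial gives
$$\nabla f(s)=p\,\mathbb E[\nabla\varphi(B_s)]\in[0,1],\qquad \kappa_f(s)=p^2\,\mathbb E[\kappa_\varphi(1+B_{s-1})]\ge0.$$
By Lemma D.1, $s\kappa_f(s)=p\,\mathbb E[B_s\kappa_\varphi(B_s)]\le\varepsilon f(s)/4$. For every integer $y\ge0$, concavity then gives
$$\mathcal L_yf(s)=(y-s)\nabla f(s)-s\kappa_f(s)\ge f(y)-(1+\varepsilon/4)f(s).\tag{13}$$

**Local search.** Replacing a sum of independent Bernoulli variables by a Poisson variable with the same mean cannot increase the expectation of a concave function [4, Lemma 2.2]. Hence $f(qr)\ge\alpha_\varphi\varphi(r)$ for every integer $r\ge0$.

Set $\tau:=\varepsilon/(8n)$ and $Y:=(\alpha_\varphi\mathrm{OPT}-\tau)/(1+\varepsilon/4)$. Apply Lemma 4.2, with $\mathbf x$ the indicator of all copies of an optimal $k$-set. By (13), a call of `LocalSearch` from $S$ to $S'$ satisfies
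$$\Phi(S')-\Phi(S)\ge(1+\varepsilon/4)(Y-\Phi(S')).$$
Each call therefore at least halves $(Y-\Phi)_+$. Start from any $qk$-set and make $\lceil\log_2(8/\varepsilon)\rceil$ successive calls. The final potential $\Phi_*$ satisfies
$$\Phi_*\ge Y-\tfrac\varepsilon8\mathrm{OPT}\ge(\alpha_\varphi-\varepsilon/2)\mathrm{OPT}.$$
These calls take $O(qm\log^3(m/\varepsilon))$ expected time.

**Rounding.** Let $x_i$ be the fraction of the copies of $i$ that are selected, so $\mathbf x\in\Delta_{n,k}$. Let $F(\mathbf x)$ be the expected value of $C$ when each $i$ is included independently with probability $x_i$. Every concave sequence $g$ satisfies
$$\mathbb E[g(\mathrm{Bin}(qx_i,p))]\le g(0)+x_i\nabla g(0)=\mathbb E[g(\mathrm{Ber}(x_i))].$$
Applying this to one left node at a time gives $F(\mathbf x)\ge\Phi_*$.

Now use randomized pipage rounding [1, 7]. While $\mathbf x$ is fractional, pick two fractional coordinates $i,i'$. Move along $\pm(\mathbf e_i-\mathbf e_{i'})$ until one of them becomes integral, choosing the sign at random so that the move has mean zero. Since $C$ is submodular, $F$ is convex in these directions. In $O(n)$ time we obtain a $k$-set with $\mathbb E[C(S)]\ge\Phi_*$.

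Repeat the rounding until $C(S)\ge(1-\varepsilon/2)\Phi_*$. This threshold is at least $(\alpha_\varphi-\varepsilon)\mathrm{OPT}$. Since $C(S)\le\mathrm{OPT}$, the success probability $\zeta$ of a trial satisfies
$$\tfrac\varepsilon2\Phi_*\le\zeta\big(\mathrm{OPT}-(1-\varepsilon/2)\Phi_*\big)\le2\gamma\zeta\,\mathrm{OPT}.$$
Every reward has $\alpha_\varphi\ge1-1/e$ [11, Lemma A.1], so $\Phi_*\ge\mathrm{OPT}/3$ and $\zeta\ge\varepsilon/(12\gamma)$. Each trial costs $O(m)$, so rounding takes $O(m\gamma/\varepsilon)$ expected time. ∎

### D.3 Proof of Theorem 5.3

Let $\bar\varphi:=\varphi_j$ for a right node of degree $\Delta$. Replacing $\varphi$ by $\bar\varphi$ leaves $C$ unchanged. In (9) for $\bar\varphi$, only terms with $r<\Delta$ occur. For $z\ge\Delta$, each of these has $g_r(z)=\mathbb E(r-X)_+$, which is nonincreasing in $z$. Since $\bar\varphi$ is nondecreasing,
$$\alpha_{\bar\varphi}=\min_{1\le r\le\Delta}\alpha_{\bar\varphi}(r)\ge\alpha_\varphi,$$
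where the inequality is Lemma 2.1. For $X\sim\mathrm{Pois}(r)$, we have $\bar\varphi(X)\ge\bar\varphi(r)\min(X/r,1)$. Hence
$$1-\alpha_{\bar\varphi}(r)\le\mathbb E(r-X)_+/r\le1/\sqrt r.$$

Set $\gamma:=\varepsilon^{1/3}$. Compute the minimum $\hat\alpha$ of $\alpha_{\bar\varphi}(r)$ over the integers $1\le r\le\min(\Delta,\gamma^{-2})$. This takes $O(\Delta\gamma^{-2})$ time. Every $r>\gamma^{-2}$ has $\alpha_{\bar\varphi}(r)>1-\gamma$, so there are two cases.

- If $\hat\alpha\le1-\gamma$, then $\hat\alpha=\alpha_{\bar\varphi}$. Theorem 4.1, applied to $\bar\varphi$ with $\alpha=\hat\alpha$, takes $O(m\gamma^{-2}\log^5(m/\gamma))$ expected time.
- Otherwise $1-\alpha_{\bar\varphi}\le\gamma$. Lemma 5.2, applied to $\bar\varphi$, takes $O(m(\gamma/\varepsilon)\log^3(m/\varepsilon))$ expected time.

In both cases $C(S)\ge(\alpha_\varphi-\varepsilon)\mathrm{OPT}$. The time bound follows from $\gamma^{-2}=\gamma/\varepsilon=\varepsilon^{-2/3}$. ∎
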